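# A direct proof of the projection theorems for Euclidean constrained location problems

Claude

*Autonomous unpublished manuscript*

#### Abstract

For finitely many demand points and a closed convex feasible set in Euclidean space, Carrizosa, Conde, Fernández and Puerto described the efficient, weakly efficient and properly efficient locations through closest-point projections. This note gives short, self-contained proofs of their two theorems. The first follows by minimizing one function over the convex hull of the demand points, with no separation theorem, theorem of the alternative or scalarization. The second follows from one identity and the triangle inequality. The first proof also covers closed nonconvex feasible sets, provided that each point of the convex hull has a unique closest feasible point.

efficiency; location theory; closest-point projection; Weber problems

## 1. The model

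Let $A\subset\mathbb R^n$ be a nonempty finite set of demand points, with convex hull $H(A)$. Let $S\subseteq\mathbb R^n$ be a nonempty closed convex set of feasible sites for a facility, and let $d$ be the Euclidean distance.

A site $x\in S$ is *weakly efficient* if no site of $S$ is strictly closer to every demand point. It is *efficient* if no site of $S$ is at least as close to every demand point and strictly closer to one. These sites form the sets $\mathrm{WE}(A,S)$ and $E(A,S)$, and clearly $E(A,S)\subseteq \mathrm{WE}(A,S)$.

A *Weber function* is a sum $\sum_{a\in A}w_a\,d(a,\cdot)$ with all $w_a>0$. The set $\mathrm{PE}(A,S)$ consists of the sites that minimize some Weber function over $S$. These are the *properly efficient* points in the sense of Geoffrion (1968).

Theorems 1 and 2 below describe these three sets. They are Theorems 2 and 3 of Carrizosa et al. (1993), under the same hypotheses.

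Write $p(z)$ for the point of $S$ closest to $z$. The proofs use only the basic properties of this projection: it is well defined, it is continuous, and

$$
d(z,y)^2\ \ge\ d(z,p(z))^2+d(p(z),y)^2\qquad\text{for all } y\in S. \tag{1}
$$

For completeness, here is the usual verification. A closest point $q$ exists because $S$ is closed. For $y\in S$, the quadratic $t\mapsto d(z,q+t(y-q))^2$ is least on $[0,1]$ at $0$, so $\langle z-q,y-q\rangle\le0$. This is (1), and it forces uniqueness. Adding two such inequalities gives $d(p(z),p(z'))^2\le\langle z-z',p(z)-p(z')\rangle$, so $d(p(z),p(z'))\le d(z,z')$.

Finally, once a site $x\in S$ has been fixed, define the *gain* of a point $z$ when the facility moves from $x$ to $y$:

$$
G(z,y)=d(z,x)^2-d(z,y)^2 .
$$

It has two evident properties.

**(a)** $G(z,y)$ is affine in $z$, since the terms $\langle z,z\rangle$ cancel.

**(b)** The unique maximizer of $G(z,\cdot)$ over $S$ is $p(z)$.

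## 2. Efficient points

The idea is to find the point of $H(A)$ that has least to gain and let it choose the new site. Every demand point then gains at least as much as it does.

**Lemma 1.** *Fix $x\in S$. There is a point $c\in H(A)$ such that*

$$
G(a,p(c))\ \ge\ G(c,p(c))\qquad\text{for all } a\in A .
$$

**Proof.** Let $c$ minimize the continuous function $z\mapsto G(z,p(z))$ on the compact set $H(A)$. Suppose that $G(a,p(c))<G(c,p(c))$ for some $a\in A$. By continuity, $G(a,p(z))<G(c,p(z))$ for $z=(1-t)c+ta$ with $t\in(0,1)$ small. Then (a) and (b), in that order, give

$$
G(z,p(z))\ <\ G(c,p(z))\ \le\ G(c,p(c)),
$$

contrary to the choice of $c$. ∎

**Theorem 1.** *If $A$ is nonempty and finite and $S$ is nonempty, closed and convex, then*

$$
\mathrm{WE}(A,S)=E(A,S)=p(H(A)).
$$

**Proof.** Fix $x\in S$.

Suppose that $x=p(c)$ with $c\in H(A)$. For any other site $y\in S$, (b) gives $G(c,y)<G(c,x)=0$. By (a), $G(a,y)<0$ for some $a\in A$. Thus every move harms some demand point, and $x$ is efficient.

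Suppose that $x\notin p(H(A))$, and take $c$ from Lemma 1. Since $p(c)\ne x$, (b) gives $G(c,p(c))>G(c,x)=0$. Hence $G(a,p(c))>0$ for all $a\in A$, and $x$ is not weakly efficient. ∎

When $S=\mathbb R^n$, the point $c$ of Lemma 1 is the point of $H(A)$ closest to $x$, and the proof reduces to the familiar argument for $E(A,\mathbb R^n)=H(A)$, a result of Kuhn (1967). The device of moving along a segment while following a continuous best response is borrowed from classical proofs of saddle-point theorems (see Ekeland and Temam, 1976, Chapter VI). The contribution here is to apply it to $G$ on $H(A)\times S$, where it replaces the general theory used in earlier proofs.

Carrizosa et al. (1993) combine three ingredients: a theorem of the alternative for convex functions (Mangasarian, 1969, Theorem 4.2.3), a lemma on weighted sums of squared distances, and a result on round norms (Thisse, Ward and Wendell, 1984). The recent proof of Auger et al. (2026, Theorem 3.5), which covers more general quadratic objectives, follows the same route through weighted-sum scalarization and strict convexity. In both, the essential step is a quoted theorem that rests on separating convex sets in $\mathbb R^{|A|}$. Here that step is the proof of Lemma 1, and the equality $\mathrm{WE}=E$ needs no separate argument.

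Some such step is unavoidable. Take $S=\mathbb R^n_+$ and $x=0$ in Theorem 1. Then either $H(A)$ contains a vector $c\le0$, or some $y\ge0$ has $\langle a,y\rangle>0$ for all $a\in A$. This is Ville's theorem of the alternative, which is thus a consequence of the proof above rather than an ingredient.

## 3. Properly efficient points

Let $W^+$ be the set of vectors $(\lambda_a)_{a\in A}$ with positive entries and sum $1$. The relative interior of $H(A)$ has the standard description

$$
\operatorname{ri}H(A)=\Big\{\sum_{a\in A}\lambda_a a:\ \lambda\in W^+\Big\}, \tag{2}
$$

because a linear map carries the relative interior of a convex set, here a simplex, onto that of its image (Rockafellar, 1970, Theorem 6.6). As in the original proof, (2) serves only to name the set on its right.

**Theorem 2.** *If $A$ is nonempty and finite and $S$ is nonempty, closed and convex, then*

$$
\mathrm{PE}(A,S)=(A\cap S)\ \cup\ p(\operatorname{ri}H(A)).
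$$

**Proof.** Both sides are subsets of $S$, so fix $x\in S$.

If $x\in A$, give $x$ weight $|A|$ and every other demand point weight $1$. Moving from $x$ to $y$ raises one term of this Weber function by $|A|\,d(x,y)$ and lowers each of the others by at most $d(x,y)$. So $x$ belongs to both sides.

If $x\notin A$, associate with each $\lambda\in W^+$ the point and the function

$$
c=\sum_{a\in A}\lambda_a a,\qquad f(y)=2\sum_{a\in A}\lambda_a\,d(a,x)\,d(a,y).
$$

As $\lambda$ varies, $c$ runs through $\operatorname{ri}H(A)$. Since every $d(a,x)$ is positive, $f$ runs through all Weber functions, up to a positive factor. It therefore suffices to show that $x$ minimizes $f$ over $S$ if and only if $x=p(c)$.

Put $r=d(a,x)$ and $s=d(a,y)$ in the identity $2r(r-s)=(r^2-s^2)+(r-s)^2$, and average with the weights $\lambda_a$. By (a),

$$
f(x)-f(y)=G(c,y)+\sum_{a\in A}\lambda_a\big(d(a,x)-d(a,y)\big)^2 .
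$$

By the triangle inequality, the last sum lies between $0$ and $d(x,y)^2$. Hence

$$
G(c,y)\ \le\ f(x)-f(y)\ \le\ G(c,y)+d(x,y)^2 . \tag{3}
$$

If $x$ minimizes $f$ over $S$, the left inequality gives $G(c,y)\le0$ for all $y\in S$, that is, $x=p(c)$. If $x=p(c)$, the right-hand side of (3) is at most $0$ for all $y\in S$ by (1), so $x$ minimizes $f$ over $S$. ∎

The rescaling of the weights by $d(a,x)$ goes back to Weiszfeld (1937), and the left half of (3) is the estimate behind the descent property of his algorithm. Carrizosa et al. (1993) use the same rescaling. They then compare directional derivatives with those of an auxiliary sum of squares, and pass to the projection through their lemma. The two-sided bound (3) replaces both steps.

## 4. Extensions

The proofs hold for any scalar product on $\mathbb R^n$. They therefore give the ellipsoidal versions of Theorems 1 and 2, also due to Carrizosa et al. (1993), with no change of coordinates. Other norms and compact demand sets, under convex constraints, are treated by Carrizosa and Plastria (1996) and by Ndiaye and Michelot (1998). I have not examined the proofs in those two more general papers.

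Section 2 uses the convexity of $S$ only to know that $p$ is well defined and continuous on $H(A)$. So the same proof gives more.

**Theorem 3.** *Let $A\subset\mathbb R^n$ be nonempty and compact, and let $S\subseteq\mathbb R^n$ be closed. If every $z\in H(A)$ has exactly one closest point $p(z)$ in $S$, then*

$$
\mathrm{WE}(A,S)=E(A,S)=p(H(A)).
$$

*Moreover, for each $x\in S$ outside this set, some efficient site is strictly closer than $x$ to every demand point.*

**Proof.** The set $H(A)$ is compact. If $z_k\to z$ in $H(A)$, the sequence $p(z_k)$ is bounded, and each of its cluster points is a point of $S$ closest to $z$, hence equals $p(z)$. So $p$ is continuous on $H(A)$. Property (a) always holds, and (b) holds for $z\in H(A)$. The proofs of Lemma 1 and Theorem 1 now apply unchanged, and the improving site $p(c)$ that they produce lies in $p(H(A))$. ∎

It is known that uniqueness of optimizers can replace convexity in minimax theorems (Ricceri, 2017), and Theorem 3 could also be derived from that work.

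For example, if $S$ is the unit sphere and $0\notin H(A)$, the efficient set is the radial projection of $H(A)$ onto the sphere. Compare the dominance result of Aly, Kay and Litwhiler (1979) for great-circle distances.

The uniqueness hypothesis cannot simply be dropped. For $A=\{(-1,0),(1,0)\}$ and $S=A\cup\{(0,3/2)\}$, the site $(0,3/2)$ is efficient, yet it is not a closest site for any point of $H(A)$.
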